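# Retrofit Control under Local Modeling Error: Stability Preservation and the Limit of Exact Performance Recovery

Claude

*Autonomous unpublished manuscript*

**Abstract.** A retrofit controller is designed from a model of one subsystem and preserves the stability of a network whose other parts are unknown. The existing guarantees need this model to be exact. We remove that requirement for linear networks in which a local output and the incoming interconnection signal are measured. Under mild rank and stabilizability conditions, no nonzero linear time-invariant controller tolerates even an arbitrarily small error in the interconnection matrix. In contrast, any linear controller supervised by a residual test preserves the stability of every originally stable network whose subsystem lies in a given compact family of detectable systems, or in a finite union of coprime factor balls. No small-gain condition is imposed. For parameter errors of small size $\sigma$, one additional state recovers the performance bound of Ishizaki et al. up to a term $O(\sigma)$, with a constant that depends on the network. When the outgoing interconnection signal is also measured, we determine when the response of a linear controller to local disturbances can be kept exactly. For balls, the threshold is the robust stability margin of that controller, and no nonlinear or time-varying scheme can pass it.

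## 1 Introduction

Large networks are usually upgraded one part at a time, by operators who know only their own equipment. Retrofit control, introduced by Ishizaki, Sadamoto, Imura, Sandberg and Johansson [1], formalizes this situation. A controller is attached to one subsystem of a stable network. It must keep the network stable whatever the remainder, called the *environment*, may be. The main result, [1, Theorem 2.1], achieves this by subtracting the simulated effect of the incoming interconnection signal from the measured output. It also bounds the network response by a constant multiple of the response of the isolated local loop.

The subtraction needs an exact model of the subsystem, and [1] leaves modeling error as future work. Later work characterized all linear retrofit controllers, first for stable subsystems [3] and then for unstable ones [4]. An inaccurate model of the *environment* is allowed in [2]. In all these results the subsystem model is exact. Related performance-boosting methods obtain robustness by restricting the gain of the added controller [5, 6]. Such a restriction cannot protect a linear design here, because the gain of the environment is unbounded.

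This paper treats an uncertain subsystem together with an arbitrary environment. The results are as follows.

- Under mild rank and stabilizability conditions, linear time-invariant retrofit controllers have no tolerance to modeling error (Proposition 2.1).
- A switching controller preserves stability for uncertainty sets of any size covered by finitely many coprime factor balls. Its control effort is bounded independently of the environment (Theorem 2.1).
- For small parameter errors, it retains the bound of [1] up to a term proportional to the error. At zero error it is the controller of [1] (Theorem 2.2).
- Suppose that the environment is driven by the measured output. Then the switch has no effect on the response to local disturbances when the stability margins of the linear controller exceed the radii of the balls. If one margin is smaller than its radius, no stability-preserving controller has this property, unless the linear controller is idle (Theorem 3.1). Theorem 3.2 gives a necessary and sufficient condition for compact families, in an environment that is stable with every member.

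Several ingredients are known. Comparing a residual with a data-dependent threshold is standard in fault detection [9], model validation [10] and robust adaptive control [11]. Residual-driven compensation appears in [12]. Finite covers of model sets are used in switching control [8, 16]. Our negative results use the destabilizing interpolation from the proof of the small-gain theorem [13, Theorem 9.1], which [4] applied to exact models.

Supervisory schemes such as [7] find a stabilizing controller among several candidates, and could be applied to the pair formed by a given controller and zero. They discard a candidate when the data speak against it. Our test instead enables the controller only when the data prove that a local disturbance has occurred. This gives both the environment-independent bound and the exact threshold.

Section 2 treats stability and the performance bound. Section 3 treats exact recovery. Section 4 gives an example, and Section 5 concludes.

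**Notation.** The Euclidean norm is $|\cdot|$, and $M^\dagger$ is the Moore–Penrose inverse. Fix $\lambda\ge0$. A matrix is *$\lambda$-stable* if its eigenvalues have real part less than $-\lambda$, and *stable* if it is $0$-stable. For a signal $f$ and a proper transfer matrix $G$ with poles in $\operatorname{Re}s<-\lambda$, put

$$\|f\|_{[t]}^2=\int_0^te^{2\lambda\tau}|f(\tau)|^2d\tau,\qquad \|G\|_\lambda=\sup_\omega\|G(j\omega-\lambda)\|.$$

The norm $\|G\|_\lambda$ is continuous and nondecreasing in $\lambda$, and equals $\|G\|_{\mathcal H_\infty}$ at $\lambda=0$. The zero-state response satisfies $\|Gf\|_{[t]}\le\|G\|_\lambda\|f\|_{[t]}$. For constants $c_0,c_1\ge0$,

$$\|f\|_{[t]}\le c_0+c_1\|g\|_{[t]}\ \text{ for all }t\quad\Longrightarrow\quad\|f\|_{\mathcal L_2}\le c_0+c_1\|g\|_{\mathcal L_2}.\tag{1}$$

For $\lambda=0$, let $t\to\infty$. For $\lambda>0$, take the $L^2$ norm of both sides with respect to the probability measure $2\lambda e^{-2\lambda t}dt$.

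## 2 Retrofit Control with an Uncertain Subsystem

### 2.1 Problem Formulation

Consider the network $\Sigma$ of [1], with disturbance $w=(w_1,w_2)$:

$$\begin{aligned}\Sigma_1:&\quad\dot x_1=A_1x_1+L_1\gamma+B_1u+w_1,&y&=C_1x_1,\\ \Sigma_2:&\quad\dot x_2=A_2x_2+L_2\Gamma_1x_1+w_2,&\gamma&=\Gamma_2x_2.\end{aligned}\tag{2}$$

Write $x=E_1x_1+E_2x_2$ for the stacked state and

$$A=\begin{bmatrix}A_1&L_1\Gamma_2\\L_2\Gamma_1&A_2\end{bmatrix}.$$

We call $z=(y,\gamma,u)$ the *port signal*. As in [1], bold symbols denote matrices known to the designer. Here they need not be the true matrices.

If $F_1=A_1-H_1C_1$ is $\lambda$-stable, then $\Sigma_1$ has the left coprime factor representation

$$R(s)=[\,I\ \ 0\ \ 0\,]-C_1(sI-F_1)^{-1}[\,H_1\ \ L_1\ \ B_1\,].\tag{3}$$

A *model* consists of $(\mathbf A,\mathbf L,\mathbf B,\mathbf C)$ and a gain $\mathbf H$ such that $\mathbf F=\mathbf A-\mathbf H\mathbf C$ is $\lambda$-stable. It defines $\mathbf R$ by (3). The *ball* $\mathcal U(\mathbf R,\varepsilon)$ consists of all subsystems, of any order, that satisfy

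$$\rho:=\|\mathbf R-R\|_\lambda<\varepsilon$$

for some such $H_1$.

**Assumption 2.1.**

(i) The matrix $A$ is stable.

(ii) The subsystem $\Sigma_1$ belongs to a known set $\mathcal S$. Nothing else is known about the network.

(iii) The signals $y$ and $\gamma$ are measured.

A network satisfying (i) and (ii) is *admissible*. For controller design we suppose that

$$\mathcal S\subseteq\bigcup_{k=1}^N\mathcal U(\mathbf R_k,\varepsilon_k).\tag{4}$$

Every compact family of detectable subsystems of common dimensions satisfies (4) with some $\lambda>0$ and arbitrarily small radii. Indeed, each member is the center of a ball that contains a neighborhood of it. Take a finite subcover and the smallest of the corresponding rates $\lambda$.

By a *controller* we mean any relation between $(y,\gamma)$ and $u$. It may be nonlinear, time-varying or infinite-dimensional.

**Problem 2.1.** Find a causal controller with the following properties.

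**(A)** For every admissible network, every $x(0)$ and every $w\in\mathcal L_2$, every closed-loop trajectory has $x,u\in\mathcal L_2$.

**(B)** The bound of [1] on the response to a local state deflection holds up to a term that vanishes with the modeling error.

### 2.2 Obstruction to Linear Design

In the next two lemmas, $\operatorname{Re}s_0\ge0$, and all vectors are real if $s_0$ is real.

**Lemma 2.1.** For vectors $p\ne0$ and $q$, there is a stable, strictly proper, real rational $G$ with

$$G(s_0)p=q,\qquad\|G\|_{\mathcal H_\infty}\le c(s_0)|q|/|p|.$$

The function $c$ is locally bounded on the real points and, separately, on the nonreal points. If $s_0=j\omega$ with $\omega>0$, one can take $c=1$.

*Proof.* Put $M=qp^*/|p|^2$. For real $s_0$, take $G=M(s_0+1)/(s+1)$. For nonreal $s_0$, take $G=(M_0+sM_1)/(s+1)^2$, where the real matrices $M_0,M_1$ are determined by $G(s_0)=M$.

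For $s_0=j\omega$, every complex number is the value at $j\omega$ of a real constant, or of a real multiple of $(a-s)/(a+s)$ with $a>0$. Choose columns $g_1,g_2$ of such functions with $g_1(j\omega)=q$ and $g_2(j\omega)=\bar p/|p|^2$. Take $G=g_1g_2^{\mathsf T}\,2\omega s/(s+\omega)^2$. The last factor has norm one and equals one at $j\omega$. ∎

**Lemma 2.2.** Let $(A_1,L_1)$ be stabilizable and let $A_1-H\Gamma_1$ be stable. Suppose that

$$s_0x^\circ=A_1x^\circ+L_1\gamma^\circ+B_1u^\circ,\qquad\Gamma_1(s_0I-A_1+H\Gamma_1)^{-1}B_1u^\circ\ne0.$$

Then there is an environment, driven by $\Gamma_1x_1$, such that $A$ is stable and (2) has a trajectory with $w=0$ and $(x_1,\gamma,u)=\operatorname{Re}\big((x^\circ,\gamma^\circ,u^\circ)e^{s_0t}\big)$.

*Proof.* Choose $\Phi$ with $A_1+L_1\Phi$ stable, and put $e^\circ=(s_0I-A_1+H\Gamma_1)^{-1}B_1u^\circ$. Lemma 2.1 gives a stable, strictly proper $G$ with $G(s_0)\Gamma_1e^\circ=\gamma^\circ-\Phi(x^\circ-e^\circ)$. Take the environment

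$$\dot{\bar x}=A_1\bar x+L_1\gamma+Hn,\qquad n=\Gamma_1(x_1-\bar x),\qquad\gamma=\Phi\bar x+Gn.$$

The error $e=x_1-\bar x$ obeys $\dot e=(A_1-H\Gamma_1)e+B_1u$. The network is therefore a cascade of three stable systems: $e$, a stable realization of $G$, and $\bar x$, whose state matrix is $A_1+L_1\Phi$. The amplitudes $e^\circ$ and $\bar x^\circ=x^\circ-e^\circ$ give the required trajectory. ∎

**Proposition 2.1.** Let $\mathbf B$ have full column rank, let $\mathbf C$ have full row rank, and let $(\mathbf A,\mathbf L)$ be stabilizable. Suppose that $\mathcal S$ contains $(\mathbf A,L,\mathbf B,\mathbf C)$ for all $L$ near $\mathbf L$. If a proper rational controller $u=K_yy+K_\gamma\gamma$ internally stabilizes every admissible network, then $K_y=0$ and $K_\gamma=0$.

*Proof.* Put $W=K_y\mathbf C(sI-\mathbf A)^{-1}$, and take $L$ so close to $\mathbf L$ that $(\mathbf A,L)$ is stabilizable. For all $\omega>0$ outside a finite set independent of $L$, and for every $\gamma^\circ$, the loop of the subsystem and the controller has a sinusoidal trajectory with

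$$u^\circ=\big[(I-W\mathbf B)^{-1}(WL+K_\gamma)\big](j\omega)\,\gamma^\circ.$$

If $u^\circ\ne0$, Lemma 2.2 applies with $\Gamma_1=I$ and $H=\mathbf A+I$. It gives an admissible network in which this oscillation persists, a contradiction. Hence $WL+K_\gamma=0$ for an open set of $L$. It follows that $W=0$ and $K_\gamma=0$, and then $K_y=0$. ∎

### 2.3 Solution via a Residual Test

We start from a linear controller $K$, written as a stable filter of the port signal:

$$\dot\eta=A_K\eta+B_Kz,\qquad v=C_K\eta+D_K\begin{bmatrix}y\\\gamma\end{bmatrix},\qquad A_K\ \text{is $\lambda$-stable}.\tag{5}$$

Using $K$ itself means setting $u=v$. For small $\lambda$, every linear controller with a detectable realization takes this form after adding an output injection of $u-v$.

The proposed controller $\Pi$ consists of (5) and, for $k=1,\dots,N$,

$$\begin{aligned}\dot{\hat x}_k&=\mathbf A_k\hat x_k+\mathbf L_k\gamma+\mathbf B_ku+\mathbf H_kr_k,\qquad r_k=y-\mathbf C_k\hat x_k,\\ \dot a_k&=-2\lambda a_k+|r_k|^2-\varepsilon_k^2\big(|y|^2+|\gamma|^2+\theta|v|^2\big),\\ u&=\theta v.\end{aligned}\tag{6}$$

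The switch is $\theta=1$ if $\min_ka_k>0$, $\theta=0$ if $\min_ka_k<0$, and $\theta\in[0,1]$ if $\min_ka_k=0$.

A solution is an absolutely continuous state trajectory with a measurable $\theta$ obeying this rule. The right-hand side is affine in $\theta$. After the integral of $w$ is subtracted from $x$, the closed loop is thus an upper semicontinuous differential inclusion with nonempty compact convex values. Such an inclusion has local solutions [15]. They extend to $[0,\infty)$, since all states other than the $a_k$ obey a linear equation with bounded coefficients. Our statements hold for every solution.

Put $\zeta=(y,\gamma,\sqrt\theta\,v)$. Then $|z|\le|\zeta|$ and

$$e^{2\lambda t}a_k(t)=a_k(0)+\|r_k\|_{[t]}^2-\varepsilon_k^2\|\zeta\|_{[t]}^2.\tag{7}$$

Thus the controller acts only if each residual is too large to be explained by modeling error.

**Lemma 2.3.** Let $\Sigma_1\in\mathcal U(\mathbf R_k,\varepsilon_k)$ with distance $\rho$, and drop the index $k$. Define

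$$d(t)=C_1e^{F_1t}x_1(0)+\int_0^tC_1e^{F_1(t-\tau)}w_1(\tau)\,d\tau-\mathbf Ce^{\mathbf Ft}\hat x(0).$$

Whatever the signal $\gamma$ is, we have $r=d+(\mathbf R-R)z$ and

$$\|u\|_{[t]}\le\|\sqrt\theta\,v\|_{[t]}\le\frac{\|d\|_{[t]}+|a(0)|^{1/2}}{\varepsilon-\rho}\qquad\text{for all }t.\tag{8}$$

*Proof.* Since $\dot x_1=F_1x_1+[\,H_1\ L_1\ B_1\,]z+w_1$, the signal $Rz$ equals the first two terms of $d$. Likewise, $r=\mathbf Rz-\mathbf Ce^{\mathbf Ft}\hat x(0)$. This proves the identity.

If $a<0$ on $[0,t]$, then $\theta=0$ there and (8) is trivial. Otherwise let $\tau$ be the last time in $[0,t]$ with $a(\tau)\ge0$. By (7),

$$\varepsilon\|\zeta\|_{[\tau]}\le\|r\|_{[\tau]}+|a(0)|^{1/2}\le\|d\|_{[\tau]}+\rho\|\zeta\|_{[\tau]}+|a(0)|^{1/2}.$$

Since $\theta=0$ on $(\tau,t]$, we have $\|\sqrt\theta\,v\|_{[t]}\le\|\zeta\|_{[\tau]}$, and (8) follows. ∎

Let $\chi=(x,\eta,\hat x_1,\dots,\hat x_N)$ and $\nu=|\chi|+\sum_k|a_k|^{1/2}$.

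**Theorem 2.1.** Let (4) hold, and let (5) be arbitrary. For every admissible network there is a constant $c$ such that the following hold for all initial states of the network and of $\Pi$.

(i) If $w\in\mathcal L_2$, then $\chi(t)\to0$ and

$$\|\chi\|_{\mathcal L_2}+\|u\|_{\mathcal L_2}+\sup_t\nu(t)\le c\big(\nu(0)+\|w\|_{\mathcal L_2}\big).$$

In particular, $\Pi$ satisfies (A).

(ii) If $\lambda>0$ and $w=0$, then $\nu(t)\le ce^{-\mu t}\nu(0)$, where $\mu>0$ depends only on the network and on $\Pi$.

Moreover, $u$ obeys (8), which involves neither $\Sigma_2$ nor $K$.

*Proof.* Apply Lemma 2.3 to a ball containing $\Sigma_1$. By (1), $\|u\|_{\mathcal L_2}\le c(\nu(0)+\|w_1\|_{\mathcal L_2})$.

Regard $u$ and $w$ as inputs. Then $\chi$ obeys a linear equation whose state matrix $\mathbb A$ is block triangular, with the stable diagonal blocks $A$, $A_K$ and $\mathbf F_k$. This gives the claims in (i) on $\chi$. Since $|r_k|+|\zeta|\le c|\chi|$, equation (6) gives $|a_k(t)|\le|a_k(0)|+c\|\chi\|_{\mathcal L_2}^2$.

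For (ii), the $\lambda$-stability of $F_1$ and $\mathbf F$ gives $\|d\|_{[t]}\le c\nu(0)$ for all $t$. Hence $\|e^{\lambda t}u\|_{\mathcal L_2}\le c\nu(0)$. Choose $\mu\in(0,\lambda)$ such that $\mathbb A$ is $\mu$-stable. Then $|\chi(t)|\le ce^{-\mu t}\nu(0)$, and (6) gives $|a_k(t)|\le ce^{-2\mu t}\nu(0)^2$. ∎

We turn to (B). Take one model and, as in [1], a gain $\mathbf K$ such that $\mathbf F=\mathbf A+\mathbf B\mathbf K\mathbf C$ is stable. Let $J$ satisfy

$$\|\hat\xi\|_{\mathcal L_2}\le J\quad\text{for }\ \hat\xi(t)=e^{\mathbf Ft}\delta,\ \ |\delta|\le1.$$

Choose $\lambda>0$ such that $\mathbf F$ is $\lambda$-stable. With $\mathbf H=-\mathbf B\mathbf K$ and $\eta=\hat x$, the controller $\Pi$ becomes

$$\begin{aligned}\dot{\hat x}&=\mathbf A\hat x+\mathbf L\gamma+\mathbf B(u-v),\qquad r=y-\mathbf C\hat x,\qquad v=\mathbf Kr,\\ \dot a&=-2\lambda a+|r|^2-\varepsilon^2\big(|y|^2+|\gamma|^2+\theta|v|^2\big),\qquad u=\theta v.\end{aligned}\tag{9}$$

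If $\varepsilon=0$ and $a(0)=0$, then $u=v$, and (9) is the controller of [1, Theorem 2.1].

Let $\mathcal S_\sigma$ be the set of subsystems whose four matrices differ from those of the model by at most $\sigma$ in norm. Take $H_1=\mathbf H$. By smooth dependence on the matrices, there are $\sigma_0\in(0,1]$ and $\ell>0$ such that, on $\mathcal S_\sigma$ with $\sigma\le\sigma_0$, the matrix $F_1$ is $\lambda$-stable and

$$\rho\le\ell\sigma,\qquad\|C_1e^{F_1t}-\mathbf Ce^{\mathbf Ft}\|_{\mathcal L_2}\le\ell\sigma.\tag{10}$$

The constants of [1], evaluated for the true network, are

$$\alpha_1=\|I+G_1\|_{\mathcal H_\infty},\qquad\alpha_2=\|G_2\|_{\mathcal H_\infty},\qquad G_i=E_i^{\mathsf T}(sI-A)^{-1}E_2L_2\Gamma_1.$$

We also put $\beta_i=\|E_i^{\mathsf T}(sI-A)^{-1}E_1\|_{\mathcal H_\infty}$ and $g=\|P\|_{\mathcal H_2}+\|P\|_{\mathcal H_\infty}$, where $P=\operatorname{diag}(C_1,\Gamma_2)(sI-A)^{-1}E_1$. None of these constants depends on the controller.

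**Theorem 2.2.** Let $0<\sigma\le\sigma_0$ and $\varepsilon=2\ell\sigma$. For every $\Sigma_1\in\mathcal S_\sigma$ and every $\Sigma_2$ with $A$ stable, the loop with (9) is exponentially stable in the sense of Theorem 2.1(ii). If $x_1(0)=\delta$ with $|\delta|\le1$, all other initial states are zero, and $w=0$, then

$$\|x_i\|_{\mathcal L_2}\le\alpha_iJ+c\,\beta_i\min\{1,\ \sigma(1+g)\},\qquad i=1,2.\tag{11}$$

The constant $c$ depends only on the model, $\mathbf K$, $\lambda$, $\sigma_0$ and $\ell$.

*Proof.* Stability follows from (10) and Theorem 2.1. Below, $c$ denotes constants with the stated dependence. Here $d=C_1e^{F_1t}\delta$, so $\|d\|_{\mathcal L_2}\le c$.

First we bound $\zeta$. If $a(\tau)\ge0$, then (7) and $\rho\le\varepsilon/2$ give $\|r\|_{[\tau]}\le\|d\|_{[\tau]}+\frac12\|r\|_{[\tau]}$. Taking the last such $\tau\le t$, we obtain $\|\sqrt\theta\,v\|_{[t]}\le2\|\mathbf K\|\|d\|_{[t]}$. By (1),

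$$\|u\|_{\mathcal L_2}\le\|\sqrt\theta\,v\|_{\mathcal L_2}\le c.$$

The pair $(y,\gamma)$ is the response of $P$ to the impulse $\delta$ and the input $B_1u$. Hence $\|\zeta\|_{\mathcal L_2}\le c(1+g)$.

Next we compare $u$ with the ideal input $u^\star=\mathbf K\mathbf C\hat\xi$. Let $\tau$ now be the last time in $[0,t]$ with $a(\tau)\le0$. Since $\theta=1$ on $(\tau,t]$, equation (7) gives

$$\|(1-\theta)r\|_{[t]}\le\|r\|_{[\tau]}\le\varepsilon\|\zeta\|_{[t]}.$$

Also,

$$u-u^\star=\mathbf K\big\{-(1-\theta)r+(\mathbf R-R)z+(d-\mathbf C\hat\xi)\big\}.$$

By (1) and (10), $\|u-u^\star\|_{\mathcal L_2}\le\ell\sigma\|\mathbf K\|(3\|\zeta\|_{\mathcal L_2}+1)$. Both $u$ and $u^\star$ have norm at most $c$, so

$$\|u-u^\star\|_{\mathcal L_2}\le c\min\{1,\sigma(1+g)\}.$$

Finally, we use the expansion of [1]. The signal $\xi=x-E_1\hat\xi$ starts from zero and obeys

$$\dot\xi=A\xi+E_2L_2\Gamma_1\hat\xi+E_1e,\qquad e=(A_1-\mathbf A)\hat\xi+(B_1-\mathbf B)u^\star+B_1(u-u^\star).$$

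Therefore $\|x_i\|_{\mathcal L_2}\le\alpha_iJ+\beta_i\|e\|_{\mathcal L_2}$, and $\|e\|_{\mathcal L_2}\le c\min\{1,\sigma(1+g)\}$. ∎

At $\sigma=0$, (11) is the bound $\|x_i\|_{\mathcal L_2}\le\alpha_iJ$ of [1]. The tolerated error $\sigma_0$ and the whole design are independent of the environment.

### 2.4 Several Remarks

#### 2.4.1 Multiple Controllers

Lemma 2.3 does not use the equation of $\Sigma_2$. If several uncertain subsystems each carry their own controller $\Pi$, every input satisfies its own bound (8). The proof of Theorem 2.1 then applies to the whole network.

#### 2.4.2 Switching Rule and Forgetting

The estimates of Theorem 2.1 use only that $\theta\in[0,1]$ and that $\theta=0$ when some $a_k<0$. They remain valid if switching on is delayed or smoothed. With $\lambda=0$, the states $a_k$ are bounded but need not tend to zero. With $\lambda>0$, old data are forgotten and the entire state converges.

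#### 2.4.3 Unmeasured Interconnection Signal

Suppose, as in [1, Section 3], that $y=x_1$ and that $\gamma$ is not measured. Let $\mathbf L$ have full column rank, and choose $\mathbf N$ with $\mathbf N\mathbf L=0$. Remove $\gamma$ from $z$, (5) and the test. Generate the residual by

$$\mathbf R=(s+\kappa)^{-1}\mathbf N\,[\,sI-\mathbf A\quad-\mathbf B\,],\qquad\kappa>\lambda.$$

Define $R$ in the same way from $A_1$, $B_1$ and $N_1=\mathbf N(I-L_1L_1^\dagger)$. Since $N_1L_1=0$, the signal $Rz$ depends only on $x_1(0)$ and $w_1$. Moreover, $\|\mathbf R-R\|_\lambda=O(\sigma)$ for parameter errors of small size $\sigma$. Lemma 2.3 and Theorem 2.1 then hold with the same proofs whenever $\varepsilon$ exceeds this distance.

## 3 Exact Performance Recovery

### 3.1 Problem Formulation

Theorem 2.1 would also hold for a switch that is always off. We now ask when stability preservation costs nothing in the response to local disturbances. We consider networks of the following kind.

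**Assumption 3.1.** The environment is driven by the measured output, that is, $\Gamma_1=C_1$. The matrix $C_1$ has full row rank.

Measurement of the outgoing signal is also assumed in [2]. Requirement (A) continues to refer to all admissible networks.

A controller *reproduces $K$ on $\Sigma$* if it yields the same $x$ and $u$ as $K$ does, for every $x_1(0)$ and every locally square-integrable $w_1$. Here $w_2=0$ and all other initial states are zero. For a single-valued causal controller, truncation shows that it suffices to test $w_1\in\mathcal L_2$.

**Problem 3.1.** Given $\mathcal S$, $K$ and $\Sigma$, decide whether some controller satisfies (A) and reproduces $K$ on $\Sigma$.

### 3.2 Solution

Consider the $k$th *model loop*, formed by $\Sigma_2$, the controller $K$, and

$$\dot{\hat x}_k=\mathbf A_k\hat x_k+\mathbf L_k\gamma+\mathbf B_ku+\mathbf H_kr_k,\qquad y=\mathbf C_k\hat x_k+r_k,\tag{12}$$

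with $r_k$ regarded as an input. If this loop is internally stable, let $X_k$ be its transfer matrix from $r_k$ to $z$, and put $b_k=1/\|X_k\|_{\mathcal H_\infty}$. Otherwise put $b_k=0$. This is the usual coprime factor stability margin [13, 14]. Note that $\mathbf R_kX_k=I$.

**Lemma 3.1.** Let $\Sigma$ satisfy Assumption 3.1. Suppose that, for every $k$, the model loop is $\lambda$-stable and $\varepsilon_k\|X_k\|_\lambda<1$. Then $\Pi$ reproduces $K$ on $\Sigma$.

*Proof.* Take any solution, and put $p=u-v$ and $z_v=(y,\gamma,v)$. Then $|p|\le|z_v|$ and $|\zeta|\le|z_v|$. The states $(\hat x_k,x_2,\eta)$ start from zero and solve the $k$th model loop with the additional input $p$. Hence

$$z_v=X_kr_k+S_kp,$$

where $S_k$ is strictly proper, because $p$ has no feedthrough to $z_v$.

Let $t_0=\sup\{t:p=0\text{ a.e. on }[0,t]\}$, and suppose that $t_0<\infty$. For $t\in(t_0,t_0+h]$, Young's inequality gives $\|S_kp\|_{[t]}\le\kappa_k(h)\|p\|_{[t]}$. Here $\kappa_k(h)$ is the integral over $[0,h]$ of $e^{\lambda\tau}$ times the norm of the impulse response of $S_k$. Choose $h>0$ so small that $\varepsilon_k\|X_k\|_\lambda<1-\kappa_k(h)$ for all $k$. Since $\|z_v\|_{[t]}\ge\|p\|_{[t]}>0$,

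$$\|r_k\|_{[t]}\ge\frac{1-\kappa_k(h)}{\|X_k\|_\lambda}\|z_v\|_{[t]}>\varepsilon_k\|\zeta\|_{[t]}.$$

By (7), every $a_k$ is positive on $(t_0,t_0+h]$. Thus $p=0$ there, which contradicts the definition of $t_0$. Hence $u=v$ almost everywhere. ∎

For the converse, suppose that $K$ stabilizes $\Sigma$, and let $T$ be the closed-loop transfer matrix from $w_1$ to $z$.

**Lemma 3.2.** Let $\Sigma$ satisfy Assumption 3.1 and let $\operatorname{Re}s_0\ge0$. Let $z^\circ=(y^\circ,\gamma^\circ,u^\circ)$, real if $s_0$ is real.

(i) If $z^\circ e^{s_0t}$ is the port signal of an exponential trajectory of $\Sigma_2$ and $K$ with input $y$, then $z^\circ\in\operatorname{im}T(s_0)$.

(ii) Let $z^\circ\in\operatorname{im}T(s_0)$ and $u^\circ\ne0$. Suppose that $\operatorname{Re}(z^\circ e^{s_0t})$ is the port signal of an undisturbed trajectory of an admissible network $\tilde\Sigma$, whose output matrix $\tilde C_1$ has full row rank. Then no controller satisfying (A) reproduces $K$ on $\Sigma$.

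*Proof.* (i) Put $x^\circ=C_1^\dagger y^\circ$ and $w^\circ=(s_0I-A_1)x^\circ-L_1\gamma^\circ-B_1u^\circ$. This gives an exponential solution of the closed loop with input $w^\circ e^{s_0t}$. Since $s_0$ is not a closed-loop eigenvalue, $z^\circ=T(s_0)w^\circ$.

(ii) Write $z^\circ=T(s_0)w^\circ$, and apply $w_1=\operatorname{Re}(w^\circ e^{s_0t})$ to $\Sigma$ from rest. A controller that reproduces $K$ yields

$$z=\operatorname{Re}(z^\circ e^{s_0t})+(y_e,\gamma_e,u_e),$$

where the last term and its derivative decay exponentially.

We may assume that $\tilde\Gamma_2$ has full row rank. To arrange this, append a state $\dot q=-q$ to the environment of $\tilde\Sigma$ and add $q$ to $\gamma$. The network remains admissible.

Now add $(\tilde C_1^\dagger y_e,\tilde\Gamma_2^\dagger\gamma_e)$ to the state of the given trajectory of $\tilde\Sigma$, and add $u_e$ to its input. The result solves the equations of $\tilde\Sigma$ with an exponentially decaying disturbance, and its port signal is $z$. It is therefore a closed-loop trajectory for the same controller. Since $u\notin\mathcal L_2$, requirement (A) fails. ∎

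**Theorem 3.1.** Let $\mathcal S$ be the union of the balls in (4), taken with $\lambda=0$. Let $\Sigma$ satisfy Assumption 3.1.

(i) If $b_k>\varepsilon_k$ for every $k$, then $\Pi$ with $\lambda=0$ satisfies (A) and reproduces $K$ on $\Sigma$. Reproduction also holds for all sufficiently small $\lambda>0$.

(ii) Suppose that $K$ stabilizes $\Sigma$ and is not idle, meaning that the $u$-component of $T$ is not identically zero. If $b_k<\varepsilon_k$ for some $k$, then no controller satisfying (A) reproduces $K$ on $\Sigma$.

*Proof.* Part (i) follows from Theorem 2.1, Lemma 3.1 and the continuity of $\|X_k\|_\lambda$. We prove (ii) in three steps, dropping the index $k$.

*Step 1: an exponential signal explained by modeling error.* We find $s_0$ with $\operatorname{Re}s_0\ge0$, a vector $z^\circ=(m^\circ,u^\circ)\in\operatorname{im}T(s_0)$, and a stable, strictly proper $\Delta$ such that

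$$m^\circ\ne0,\qquad u^\circ\ne0,\qquad\Delta(s_0)z^\circ=\mathbf R(s_0)z^\circ,\qquad\|\Delta\|_{\mathcal H_\infty}<\varepsilon.\tag{13}$$

Here $m$ stands for $(y,\gamma)$.

If $b>0$, there are $\omega>0$ and $z^\circ\in\operatorname{im}X(j\omega)$ with $|\mathbf R(j\omega)z^\circ|<\varepsilon|z^\circ|$. Put $s_0=j\omega$.

If $b=0$, take an eigenvalue $s_0$ of the model loop with $\operatorname{Re}s_0\ge0$. The port value $z^\circ$ of an eigenvector satisfies $\mathbf R(s_0)z^\circ=0$. Moreover, $z^\circ\ne0$. Otherwise, since $\mathbf F$ and $A_K$ are stable, the eigenvector would be an unobservable mode of $\Sigma_2$, and $K$ would not stabilize $\Sigma$.

In both cases, Lemma 3.2(i) gives $z^\circ=T(s_0)w^\circ$. The $u$-component of $T$ is not identically zero, and neither is the $y$-component, which behaves as $C_1/s$ at infinity. An arbitrarily small change of $(s_0,w^\circ)$ therefore makes $m^\circ$ and $u^\circ$ nonzero. In the first case, we keep $s_0$ on the imaginary axis. In the second, we keep it in the closed right half-plane and keep real data real. Lemma 2.1 now gives (13). It is used with $c=1$ in the first case, and with arbitrarily small $|\mathbf R(s_0)z^\circ|/|z^\circ|$ in the second.

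*Step 2: a stabilizable subsystem in the ball.* Partition $\mathbf R-\Delta=[\,R_m\ \ R_u\,]$. We use the following fact. If

$$R_m=[\,I\ \ 0\,]-C(sI-F)^{-1}[\,H\ \ L\,]$$

with $F$ stable, then $R_m$ has full row rank throughout $\operatorname{Re}s\ge0$ if and only if $(F+HC,L)$ is stabilizable. Indeed, the formulas $\xi^*=\pi^*C(sI-F)^{-1}$ and $\pi^*=\xi^*H$ match the nonzero left null vectors $\pi$ of $R_m(s)$ with those $\xi$ of $[\,sI-F-HC\ \ L\,]$.

Make three arbitrarily small, stable, strictly proper changes.

1. By Lemma 2.1, change $R_m$ so that $R_m(s_0)m^\circ\ne0$.
2. Perturb $(F,L)$ in a realization of $R_m$ so that $(F+HC,L)$ is controllable, keeping the preceding inequality.
3. By Lemma 2.1 and $u^\circ\ne0$, change $R_u$ to restore $R_m(s_0)m^\circ+R_u(s_0)u^\circ=0$.

The resulting $\tilde R$ satisfies $\|\mathbf R-\tilde R\|_{\mathcal H_\infty}<\varepsilon$. Realize it in the form (3), with matrices $(\tilde F,\tilde H,\tilde L,\tilde B,\tilde C)$ and $\tilde F$ stable. By appending stable states without input, we can give $\tilde C$ full row rank. Put $\tilde A=\tilde F+\tilde H\tilde C$. The subsystem $(\tilde A,\tilde L,\tilde B,\tilde C)$ lies in $\mathcal S$, and $(\tilde A,\tilde L)$ is stabilizable by the fact above.

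*Step 3: an environment that sustains the signal.* Put $x^\circ=(s_0I-\tilde F)^{-1}[\,\tilde H\ \tilde L\ \tilde B\,]z^\circ$. From $\tilde R(s_0)z^\circ=0$ we obtain

$$\tilde Cx^\circ=y^\circ,\qquad s_0x^\circ=\tilde Ax^\circ+\tilde L\gamma^\circ+\tilde Bu^\circ,\qquad\tilde C(s_0I-\tilde F)^{-1}\tilde Bu^\circ=R_m(s_0)m^\circ\ne0.$$

Lemma 2.2, with $\Gamma_1=\tilde C$ and $H=\tilde H$, gives an admissible network with the undisturbed port signal $\operatorname{Re}(z^\circ e^{s_0t})$. Lemma 3.2(ii) completes the proof. ∎

The controller $\Pi$ is built without knowledge of $\Sigma_2$. By Theorem 3.1, this one controller reproduces $K$ wherever any solution of (A) can, among the networks satisfying Assumption 3.1 on which $K$ is stabilizing and not idle. The only possible exception is the boundary case $\min_kb_k/\varepsilon_k=1$.

Balls may be a conservative description of structured uncertainty, such as a few real parameters. The next result has no such conservatism.

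**Theorem 3.2.** Let $\mathcal S$ be a compact family of subsystems of common dimensions, with output matrices of full row rank. Let $\Sigma_2$ be driven by $y$, and suppose that $A$ is stable for every $\Sigma_1\in\mathcal S$. Let $K$ stabilize $(\Sigma_1^0,\Sigma_2)$ for one member $\Sigma_1^0\in\mathcal S$. The following are equivalent.

(a) Some controller satisfies (A) and reproduces $K$ on $(\Sigma_1^0,\Sigma_2)$.

(b) The controller $K$ stabilizes $(\Sigma_1,\Sigma_2)$ for every $\Sigma_1\in\mathcal S$.

(c) Some finite-dimensional controller $\Pi$ with $\lambda>0$ satisfies (A), makes every admissible network exponentially stable, and reproduces $K$ on $(\Sigma_1,\Sigma_2)$ for every $\Sigma_1\in\mathcal S$.

*Proof.* Clearly (c) implies (a).

Suppose that (b) fails for $\tilde\Sigma_1$. Its loop with $\Sigma_2$ and $K$ has an eigenvalue $s_0$ with $\operatorname{Re}s_0\ge0$. Let $z^\circ$ be the port value of an eigenvector, chosen real if $s_0$ is real. We have $u^\circ\ne0$, because the network and the filter (5) are stable when $u=0$. Both parts of Lemma 3.2, with $\tilde\Sigma=(\tilde\Sigma_1,\Sigma_2)$, show that (a) fails.

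Now assume (b). Each member of $\mathcal S$ is detectable, since $A$ is stable and $\Sigma_2$ sees only $y$. Use each member as a model. Its model loop is stable by (b), so there are $\lambda>0$ and $\varepsilon>0$ such that this loop, $\mathbf F$ and $A_K$ are $\lambda$-stable and $\varepsilon\|X\|_\lambda<1$. The corresponding ball contains a neighborhood of the member. Choose a finite subcover and take the smallest of its rates $\lambda$. Decreasing $\lambda$ preserves both the cover and the inequalities. Theorem 2.1 and Lemma 3.1 give (c). ∎

Thus any linear design that is robustly stable over $\mathcal S$ in the expected environment can be made safe in all other environments. Its response to local disturbances in the expected environment does not change.

## 4 Numerical Example

Take the scalar model $\mathbf A=-1$, $\mathbf L=\mathbf B=\mathbf C=1$ and the gain $\mathbf K=-40$. Let the true subsystem have $L_1=0.9$ and otherwise agree with the model. Consider the environments

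$$\dot x_2=-x_2+y,\qquad\gamma=-Mx_2,\qquad M>0.$$

Without control, the eigenvalues are $-1\pm j\sqrt{0.9M}$, so the decay rate is one for every $M$.

With the controller $K$ of [1], the characteristic polynomial is

$$s^3+43s^2+(83+0.9M)s+41+40.9M.$$

By Routh's criterion, it is stable only for $2.2M<3528$. The controller therefore destabilizes the network for all $M\ge1604$.

Now use (9) with $\varepsilon=1/400$. For $L_1\in[0.9,1.1]$ and $0\le\lambda<1$, we have $\rho\le0.1/(41-\lambda)<\varepsilon$. Theorem 2.1 gives stability for every $M>0$, and exponential stability if $\lambda>0$.

The model loop is stable for every $M>0$. With $\tau=1+\omega^2$, a direct calculation gives

$$|X(j\omega)|^2=1600+\frac{\tau^2+M^2\tau}{(\tau-M)^2+4M}.$$

Evaluating at $\tau=M$, and bounding the two terms of the numerator separately, we obtain for $M\ge1$

$$1600+\tfrac14M(M+1)\ \le\ b^{-2}\ \le\ 1601+\tfrac14M(M+2).$$

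Theorem 3.1, with $\lambda=0$, then gives the following picture.

| Range | Controller of [1] | Controller (9) |
|---|---|---|
| $1\le M\le794$ | stable | stable, with the same response to local disturbances |
| $796\le M\le1603$ | stable | stable; no controller satisfying (A) on the whole ball reproduces $K$ |
| $M\ge1604$ | unstable | stable |

## 5 Concluding Remarks

The stability guarantee of retrofit control does not require an exact subsystem model. A residual test extends it to finite unions of coprime factor balls, and hence to compact families of detectable subsystems. The bound of [1] is retained up to a term proportional to a small parameter error. When the environment is driven by the measured output, ordinary robust stability determines when a linear design can be kept exactly.

Two questions remain open here. Theorem 3.1 does not decide the boundary case in which a margin equals its radius. Beyond the threshold, (11) bounds the response for small parameter errors, but we have not determined the best achievable performance.

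## References

[1] T. Ishizaki, T. Sadamoto, J. Imura, H. Sandberg, K. H. Johansson. Retrofit control: Localization of controller design and implementation. *Automatica* 95:336–346, 2018. arXiv:1611.04531.

[2] T. Ishizaki, T. Kawaguchi, H. Sasahara, J. Imura. Retrofit control with approximate environment modeling. arXiv:1810.01141.

[3] T. Ishizaki, H. Sasahara, M. Inoue, T. Kawaguchi, J. Imura. Modularity-in-design of dynamical network systems: Retrofit control approach. arXiv:1902.01625.

[4] H. Sasahara, T. Ishizaki, J. Imura. Parameterization of retrofit controllers. arXiv:1911.04915.

[5] L. Furieri, C. L. Galimberti, G. Ferrari-Trecate. Learning to boost the performance of stable nonlinear systems. arXiv:2405.00871.

[6] D. Saccani, L. Massai, G. Ferrari-Trecate. Distributed performance boosting through neural control for plug-and-play networks. arXiv:2610.23292.

[7] G. Battistelli, J. P. Hespanha, E. Mosca, P. Tesi. Model-free adaptive switching control of time-varying plants. *IEEE Trans. Automat. Control* 58(5), 2013.

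[8] B. D. O. Anderson, T. Brinsmead, D. Liberzon, A. S. Morse. Multiple model adaptive control with safe switching. *Int. J. Adapt. Control Signal Process.* 15:445–470, 2001.

[9] A. Emami-Naeini, M. M. Akhter, S. M. Rock. Effect of model uncertainty on failure detection: The threshold selector. *IEEE Trans. Automat. Control* 33, 1988.

[10] K. Poolla, P. Khargonekar, A. Tikku, J. Krause, K. Nagpal. A time-domain approach to model validation. *IEEE Trans. Automat. Control* 39, 1994.

[11] G. Kreisselmeier, B. D. O. Anderson. Robust model reference adaptive control. *IEEE Trans. Automat. Control* 31, 1986.

[12] K. Zhou, Z. Ren. A new controller architecture for high performance, robust, and fault-tolerant control. *IEEE Trans. Automat. Control* 46, 2001.

[13] K. Zhou, J. C. Doyle, K. Glover. *Robust and Optimal Control*. Prentice Hall, 1996.

[14] D. C. McFarlane, K. Glover. *Robust Controller Design Using Normalized Coprime Factor Plant Descriptions*. Springer, 1990.

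[15] A. F. Filippov. *Differential Equations with Discontinuous Righthand Sides*. Kluwer, 1988.

[16] A. Shakouri, M. Heidema, H. J. van Waarde. Robust stabilization of discrete-time linear systems requires nonlinear dynamic feedback. arXiv:2608.19010.
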